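# AN EXTERIOR POINT SIMPLEX ALGORITHM WITH A Δ₂ᵖ-COMPLETE PATH PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm of Dosios and Paparrizos solves a linear programming problem with $m$ equations through at most $m$ subproblems, each of which takes in every variable that becomes feasible. We ask how hard it is to decide whether a given basis lies on its path. For non degenerate problems, with the least index or the most negative choice of the distinguished variable, the question is complete for $\Delta_2^p=\mathrm P^{\mathrm{NP}}$, already on minimum cost flow problems. If the choice is left free, the question is $\Sigma_2^p$-complete, and the least number of iterations is $\Sigma_2^p$-hard to approximate within a factor $2^{m/4}$. A third choice rule makes the question polynomial.

**Keywords:** Linear programming, exterior point algorithms, pivoting, network flows, polynomial hierarchy.

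## 1. INTRODUCTION

The path of a simplex type algorithm may be exponentially long and still be easy to describe. A basis lies on the path of the parametric (shadow vertex) method exactly when it is optimal for some value of the parameter. Average case analyses of that method rest on this test. The *path problem* of a pivoting algorithm asks whether a given basis is visited (Adler, Papadimitriou and Rubinstein, 2014). These authors showed that it is polynomial for the parametric method and PSPACE-complete for an artificial rule. They conjectured PSPACE-completeness for most known rules.

Related results point the same way. Deciding whether the successive shortest path method ever uses a given arc is NP-hard (Disser and Skutella, 2019). Deciding whether Dantzig's rule ever makes a given variable basic is PSPACE-complete (Fearnley and Savani, 2015), and the hardness carries over to Wolfe's method (Disser and Mosis, 2026). Finding a shortest monotone path to the optimum is NP-hard (De Loera, Kafer and Sanità, 2022), even without degeneracy (Black and Steiner, 2026).

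The exterior point simplex algorithm (EPSA) of (Dosios and Paparrizos, 1994) is very close to the parametric method. It chooses a negative variable, called distinguished, and raises it to zero by parametric pivots. The monotonic build-up algorithm (Anstreicher and Terlaky, 1994) does the same on the dual problem. There is one additional feature: any other negative variable that happens to become feasible is kept feasible from then on. We say that it is *absorbed*. This happens fewer than $m$ times on the whole path. It is natural to ask what these few events do to the path problem.

We answer this for non degenerate problems. With the least index or the most negative choice of the distinguished variable, the path problem is complete for $\Delta_2^p$, the class of problems solvable in polynomial time with an NP oracle. It is therefore not polynomial unless P = NP, and not PSPACE-complete unless PSPACE = $\Delta_2^p$. We know of no other pivoting algorithm whose path problem has been placed between the two cases of (Adler, Papadimitriou and Rubinstein, 2014).

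Dosios and Paparrizos allow an arbitrary choice of the distinguished variable. We show that deciding whether some choices lead to a given basis is $\Sigma_2^p$-complete. The least attainable numbers of subproblems and of iterations are $\Sigma_2^p$-hard to approximate within $m^{1-\varepsilon}$ and $2^{m/4}$ respectively. All these hardness results hold for minimum cost flow problems. On the other hand, there is a polynomial choice rule under which nothing is absorbed, and its path problem is polynomial.

The networks that we use to search for subset sums are a version, in terms of node potentials, of the paired counting gadgets of (Disser and Skutella, 2019), which are related to the networks of (Zadeh, 1973). The new element is that an absorbed variable stores the outcome of one search and passes it to the next.

Section 2 describes the algorithm. Section 3 contains the upper bounds, and the last section the hardness results.

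## 2. THE ALGORITHM

We are given a problem

$$\min\{c^Tx: Ax=b,\ x\ge 0\} \tag{LP}$$

with rational data, where $A$ is $m\times n$ of rank $m$, together with a dual feasible basis. For a basis $B$ we write $x^B$ for the basic solution, $a_{ij}$ and $\bar b_i$ for the entries and the right hand side of the tableau, and $\bar c_j$ for the reduced costs.

**Step 0.** (*Initialization*). Let $B$ be the given basis.

**Step 1.** (*Choice*). If $x^B\ge0$, STOP. Otherwise choose $d$ with $x_d^B<0$. Let $k$ be the row of $x_d$.

**Step 2.** (*Column*). If no $a_{kj}$ is negative, STOP, as (LP) is infeasible. Otherwise let $l$ attain
$$f(B)=\min\{\bar c_j/(-a_{kj}): a_{kj}<0\}.$$

**Step 3.** (*Row*). Among row $k$ and the rows $i$ with $\bar b_i\ge0$ and $a_{il}>0$, take the one with the least ratio $\bar b_i/a_{il}$.

**Step 4.** (*Pivot*). Pivot in this row and column $l$. If the row was $k$, go to Step 1. Otherwise go to Step 2.

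The iterations following one choice of $d$ form a *subproblem*. An execution with arbitrary choices is a *run*. A *choice rule* computes $d$ in polynomial time from the data, the current basis and the earlier choices. We study two problems.

- PATH, for a fixed choice rule: does the algorithm visit a given basis?
- SOME-PATH: does some run visit a given basis?

We call (LP) *non degenerate* if every basis satisfies the following conditions, which exclude ties in Steps 2 and 3.

- (N1) No basic variable is zero.
- (N2) No non basic $\bar c_j$ is zero, and for every row $k$ and every real $\lambda$ at most one non basic $j$ has $\bar c_j+\lambda a_{kj}=0$.

Non degeneracy is assumed throughout. Our decision procedures do not test it, and our reductions produce only non degenerate problems.

Put
$$S(B)=\{j:x^B_j\ge0\},\qquad P(S)=\{x:Ax=b,\ x_j\ge0\text{ for }j\in S\},$$
and, for the current $d$,
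$$I(B)=\{\lambda\ge0:\ \bar c_j+\lambda a_{kj}\ge0\text{ for all non basic }j\}.$$
The numbers $\bar c_j+\lambda a_{kj}$ are the reduced costs for the objective $c^Tx-\lambda x_d$. Hence $x^B$ is a vertex of $P(S(B))$, and it minimizes this objective over $P(S(B))$ whenever $\lambda\in I(B)$. The following lemma is essentially the correctness proof of (Dosios and Paparrizos, 1994) in parametric form.

**LEMMA 1.** Whenever Step 2 is executed, $I(B)\neq\emptyset$. If the iteration leads to a basis $B'$, then:

(a) $S(B)\subseteq S(B')$ and $x_d^B<x_d^{B'}\le0$.

(b) $f(B)=\max I(B)>0$, and the whole segment $[x^B,x^{B'}]$ minimizes $c^Tx-f(B)x_d$ over $P(S(B))$.

(c) If $x_d$ stays basic, then $f(B)\in I(B')$. Otherwise $B'$ is dual feasible.

**PROOF.** Part (a) follows from Step 3 and (N1). For the rest use induction, noting that $0\in I(B)$ when $B$ is dual feasible. If $I(B)$ is not empty, its maximum is $f(B)$, which is not zero by (N2). For $\lambda=f(B)$ the entering column has reduced cost zero. This gives (b), and shows that the pivot changes no reduced cost for this $\lambda$. If $x_d$ leaves the basis, returning to the objective $c^Tx$ only adds $f(B)$ to the reduced cost of $x_d$. This gives (c). ∎

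In the numerical example of (Dosios and Paparrizos, 1994) the successive intervals $I(B)$ are $[0,1]$, $[1,2]$ and $[2,3]$. The variable $x_6$ is absorbed in the first iteration and determines the pivot row in the second.

## 3. UPPER BOUNDS

**THEOREM 2.** On non degenerate problems, PATH is in $\Delta_2^p$ for every choice rule, and SOME-PATH is in $\Sigma_2^p$.

The *cheapest rule* computes, for each $j\notin S=S(B)$, the value $z_j=\min\{c^Tx:x\in P(S\cup\{j\})\}$, possibly $+\infty$. It chooses the first $d$ with the least $z_d$. This takes polynomial time (Khachiyan, 1979).

**THEOREM 3.** On non degenerate problems, the cheapest rule absorbs no variable, and its problem PATH is polynomial.

Both theorems depend on one lemma, which we prove after them.

**LEMMA 4.** Suppose that a run executes Step 2 at $B$. Let $C\ne B$ be a basis with $S(C)=S(B)$, $I(C)\neq\emptyset$ and $x_d^C\ge x_d^B$. Then $B$ has a successor $B'$, and $x_d^C\ge x_d^{B'}$.

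**PROOF OF THEOREM 2.** A *stretch* is a maximal sequence $B^0,\dots,B^p$ of consecutive bases with the same set $S$. There are at most $m+1$ stretches. Since $S$ grows when a subproblem ends, $d$ is constant on a stretch. The optimal basis, if reached, is a stretch by itself.

Suppose that $B^0$ and $d$ are known. Call a basis $C$ a *candidate* if
$$S(C)=S,\qquad I(C)\ne\emptyset,\qquad x_d^C\ge x_d^{B^0}.$$
Call a candidate an *exit* if Steps 2–4, applied to it, stop or enlarge $S$. Both properties can be tested in polynomial time.

The bases $B^0,\dots,B^p$ are candidates, and only the last is an exit. By Lemma 4, applied to each of them in turn, every other candidate has a larger value of $x_d$ than $B^p$. Thus $B^p$ is the unique exit with the least $x_d$, and the stretch consists of the candidates with $x_d^C\le x_d^{B^p}$.

The question whether some exit has $x_d^C\le\xi$ and contains prescribed indices is in NP. The values $x_d^C$ have polynomial length, so binary search with an NP oracle finds $B^p$. One iteration, followed if necessary by the choice rule, gives the beginning of the next stretch. We can therefore describe all stretches, count the subproblems, and test the given basis against each stretch.

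For SOME-PATH we first guess the at most $m$ choices. This puts the problem in $\mathrm{NP}^{\mathrm{NP}}=\Sigma_2^p$. ∎

**PROOF OF THEOREM 3.** Suppose that the first absorption, of $x_j$, occurs in the pivot from $B$ to $B'$. By (N1), $x_j^B<0<x_j^{B'}$. An interior point $x$ of the segment therefore has $x_j=0$ and $x_d<0$, and $z_j\le c^Tx$. By Lemma 1(b), every $x'\in P(S\cup\{d\})$ satisfies
$$c^Tx'\ \ge\ c^Tx'-f(B)x'_d\ \ge\ c^Tx-f(B)x_d\ >\ c^Tx .$$
Hence $z_d>z_j$, contrary to the rule.

So the iterations of a subproblem are performed on a single stretch. The next basis, if there is one, has $x_d=0$, whereas every candidate has $x_d<0$. By Lemma 4 the stretch consists of all the candidates. The next basis exists exactly when $P(S\cup\{d\})$ is not empty. By Lemma 1(c), (N1) and (N2), it is the support of the unique minimizer of $c^Tx$ over this set. It can thus be computed in polynomial time, and no oracle is needed. ∎

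**PROOF OF LEMMA 4.** Let $S=S(B)$ and $\lambda\in I(B)$. We claim that if $x$ minimizes $c^Tx-\lambda x_d$ over $P(S)$ and $x_d=x_d^C$, then $x=x^C$.

Since $I(C)\ne\emptyset$, the point $x^C$ has the least cost among the points of $P(S)$ with the same $x_d$. So $x^C$ is also a minimizer for $\lambda$. In any minimizer, the non basic variables of $B$ with $\bar c_j+\lambda a_{kj}>0$ vanish. By (N2) at most one non basic variable remains, and it has $a_{kj}\ne0$. A minimizer is therefore determined by its coordinate $x_d$, and the claim follows.

If $x_d^C=x_d^B$, the claim gives $x^C=x^B$, and then $C=B$ by (N1). Hence $x^C_d>x^B_d$. So $x^B$ does not maximize $x_d$ over $P(S)$, and the algorithm does not stop in Step 2. If $x_d^C<x_d^{B'}$, the claim and Lemma 1(b) make $x^C$ an interior point of the segment $[x^B,x^{B'}]\subseteq P(S)$. This is impossible for a vertex. ∎

## 4. HARDNESS ON NETWORKS

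A minimum cost flow problem is written in the form (LP) with one equation for each node but one, and with an equation and a slack variable for each capacity.

**THEOREM 5.** For the least index rule and for the most negative rule, PATH is $\Delta_2^p$-complete on non degenerate minimum cost flow problems. So is the question whether the algorithm solves only one subproblem.

**THEOREM 6.** On non degenerate minimum cost flow problems:

(a) SOME-PATH is $\Sigma_2^p$-complete.

(b) For every fixed $\varepsilon>0$, it is $\Sigma_2^p$-hard to approximate the least number of subproblems of a run within a factor $m^{1-\varepsilon}$.

(c) It is $\Sigma_2^p$-hard to approximate the least number of iterations of a run within a factor $2^{m/4}$.

Part (b) is nearly best possible, since no run has more than $m$ subproblems. We state three lemmas, derive the theorems from them, and then prove the lemmas.

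A *circuit* computes values $\pi_0=0,\pi_1,\dots,\pi_N$. Gate $v\ge1$ has a first and a second argument,
$$F_v=\pi_p+\alpha,\qquad G_v=\pi_{p'}+\beta,$$
where the indices $p,p'<v$ and the rational shifts $\alpha,\beta$ depend on $v$. Its *gap* is $G_v-F_v$. A gate is a maximum, a minimum or a *latch*. A latch is either open, with value $\max(F_v,G_v)$, or closed, with value $G_v$.

A set $Z$ of closed latches determines all values. We call this the *rest state* of $Z$. In the *state* $(Z,d,\lambda)$, where $d$ is an open latch and $\lambda\ge0$, the rule for gate $d$ is replaced by $\pi_d=\max(F_d-\lambda,G_d)$.

**LEMMA 7.** Let a circuit and a rational $\zeta>0$ be given, such that every latch has gap at most $-\zeta$ in the rest state of $\emptyset$. One can construct in polynomial time a feasible non degenerate minimum cost flow problem and a dual feasible initial basis as follows. Each gate contributes one equation and two arcs, one for each argument. Each latch $v$ contributes one more equation and a slack $s_v$. The initially negative variables are the $s_v$. If gate 1 is a latch, $s_1$ is the first and the most negative of them. Calling $v$ closed when $s_v\ge0$, we have:

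(a) In every run, the subproblem of $s_d$ passes through states $(Z,d,\lambda)$, where $Z$ is the closed set of the current basis and $\lambda$ increases continuously from $0$. It ends by closing $d$, in a state with $|F_d-G_d-\lambda|<\zeta$.

(b) In these states every open latch $v\neq d$ has gap less than $\zeta$. It can close only in a state where its gap exceeds $-\zeta$.

(c) For each basis, the values in its states are within $\zeta$ of affine functions of $\lambda$. If a gate is not a latch and its gap is at least $\zeta$ in absolute value, its only basic arc is that of the argument which gives its value.

(d) Suppose that all open latches have gap at most $-\zeta$ in the rest state of $Z$. Then exactly one dual feasible basis $B(Z)$ has the $s_v$, $v\notin Z$, as its negative variables. It is computable in polynomial time.

**LEMMA 8.** Let $\theta_1,\dots,\theta_q$ be positive, with $\theta_j>\sum_{i>j}\theta_i$ and with sum $\Theta$. Put $\alpha_0=\max(X,X')$, $\beta_0=\min(X,X')$ and
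$$\alpha_j=\max(\alpha_{j-1},\beta_{j-1}+\theta_j),\qquad \beta_j=\min(\alpha_{j-1},\beta_{j-1}+\theta_j).$$
Then $\alpha_q+\beta_q=X+X'+\Theta$, and $\alpha_q-\beta_q$ is the distance from $X-X'$ to the set $\{\pm\theta_1\pm\dots\pm\theta_q\}$.

Consider now an equation $w^Ty=g$ with integer data and $y\in\{0,1\}^q$, $q\ge1$. Put
$$R=2^q,\qquad h_j=2^{q-j},\qquad Y=\{h^Ty: w^Ty=g\}.$$
Thus $Y$ is the set of solutions, read as binary numbers.

**LEMMA 9.** One can compute in polynomial time a number $\eta\in(0,1/8]$ and circuits without latches for functions $\Phi(\mu,T)$ and $\Gamma_i(\mu,T)$, $1\le i\le q$, with the following properties for $T\ge0$.

(a) $\Gamma_i-\Phi\le-\eta$ if $\mu\notin(-2,2R)$.

(b) $\Gamma_i-\Phi\le-\eta$ for all $\mu$, if $T$ is an integer and $Y$ misses $[T,T+h_i-1]$.

(c) $\Gamma_i-\Phi\ge\eta$ if $\mu=2t$ with $t\in Y\cap[T,T+h_i-1]$.

(d) $\Phi\ge T$ and $-R\le\Gamma_i\le T+h_i$. If $\mu\le-2R$, then $\Gamma_i=-R$.

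We reduce from two problems about the equation and an integer $r$ with $1\le r\le q$.

- (H1) Is $Y$ non empty, with the $r$-th of the $q$ binary digits of $\min Y$ equal to $0$?
- (H2) Is there a vector in $\{0,1\}^r$ with which no solution $y$ begins?

It is $\Delta_2^p$-complete to decide whether a Boolean formula is satisfiable and its lexicographically largest satisfying assignment ends in 1 (Krentel, 1988). It is $\Sigma_2^p$-complete to decide whether some assignment of the first $r$ variables of a formula has no satisfying extension (Stockmeyer, 1976).

A formula is turned into an equation in the usual way. Write it with NAND gates, and note that $y''=\mathrm{NAND}(y,y')$ holds exactly when $y+y'+2y''-t=2$ for some $t\in\{0,1\}$. Require the output to be 1. Multiply these equations by distinct powers of 10 and add them. As each residual is at most 3 in absolute value, the sum is equivalent to the system. List the variables of the formula first, complemented in the case of (H1). It follows that (H1) is $\Delta_2^p$-hard and (H2) is $\Sigma_2^p$-hard.

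In both reductions gate 1 is a latch with constant arguments $F=\Lambda$ and $G=0$, where $\Lambda\ge 12R$. We call it the *clock* and denote its value by $\tau$. We always take $\zeta\le\eta$. By Lemma 7 the clock closes only through its own subproblem. During that subproblem $\tau$ decreases continuously from $\Lambda$ to less than $\eta$. Before it $\tau=\Lambda$, and after it $\tau=0$.

There are also latches $\ell_1,\dots,\ell_r$ with values $u_1,\dots,u_r$, and gates computing
$$T_0=0,\qquad T_i=\max\big(T_{i-1},\ \min(T_{i-1},u_i)+h_i\big).$$
In every state $T_{i-1}\le T_i\le T_{i-1}+h_i\le R-1$. Moreover,
$$T_i=T_{i-1}\ \text{ if } u_i=-R,\qquad T_i=T_{i-1}+h_i\ \text{ if } u_i\ge T_{i-1}. \tag{1}$$

**PROOF OF THEOREM 5.** Both questions are in $\Delta_2^p$ by the proof of Theorem 2. For hardness, we make the first subproblem perform a binary search for $\min Y$.

Put $\zeta=\eta$, $\tau_i=4R(r+2-i)$ and $\Lambda=\tau_0$. Give $\ell_i$ the arguments
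$$F=\min\big(\Phi(\tau-\tau_i,T_{i-1}),\ \tau-2R\big),\qquad G=\Gamma_i(\tau-\tau_i,T_{i-1}),$$
except that the term $\tau-2R$ is omitted for $i=r$.

As $G\le R-1$, we have $G-(\tau-2R)\le-1$ when $\tau\ge3R$. Hence (a)–(c) of Lemma 9 hold for the gap of $\ell_i$ when $\tau\ge3R$, and for the gap of $\ell_r$ always. In particular Lemma 7 applies. Both rules choose the clock first.

The clock passes in order through the disjoint windows
$$W_i=(\tau_i-2,\ \tau_i+2R),\qquad i=1,\dots,r,$$
all of which lie above $3R$. While $\tau\ge3R$, the latch $\ell_i$ can close only in $W_i$.

Let $\tau\in W_i$ and $j<i$. Then $\tau-\tau_j\le-2R$. By Lemma 9(d), $u_j=-R$ if $\ell_j$ closed in $W_j$, and $u_j\ge T_{j-1}$ otherwise. By (1), $T_{i-1}$ is equal throughout $W_i$ to the integer
$$t_{i-1}=\sum\{h_j:\ j<i,\ \ell_j\text{ did not close in }W_j\}.$$
Lemma 9(b),(c) and Lemma 7(b) now show that $\ell_i$ closes in $W_i$ if and only if $Y$ meets $[t_{i-1},t_{i-1}+h_i-1]$.

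If $Y$ is empty, no $\ell_i$ closes in its window. Otherwise induction gives $t_{i-1}\le\min Y<t_{i-1}+2h_i$, and $\ell_i$ closes in $W_i$ exactly when the $i$-th digit of $\min Y$ is 0. The latch $\ell_r$ cannot close outside $W_r$. So it closes during the first subproblem if and only if the answer to (H1) is yes.

In the last state of this subproblem $\tau<\eta$. Every $\ell_i$ with $i<r$ then has gap at least $R-\tau\ge\eta$, so it is closed. Let $Z$ consist of all latches except $\ell_r$. In the rest state of $Z$ we have $\tau=0\notin W_r$, so Lemma 7(d) provides the basis $B(Z)$.

If the answer is yes, the first subproblem closes every latch and the algorithm stops. It does not visit $B(Z)$, because $\ell_r$ closes before the clock. If the answer is no, the first subproblem ends at a dual feasible basis with closed set $Z$. This basis is $B(Z)$, and a second subproblem follows. As $\Delta_2^p$ is closed under complement, both questions are hard. ∎

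**PROOF OF THEOREM 6.** We reduce from (H2). Put $\Lambda=12R$, and give every $\ell_i$ the arguments $F=\tau-2R$ and $G=-R$. Add a latch $o$, with value $u$ and arguments
$$F=\Phi(\tau-8R,T_r),\qquad G=\Gamma_r(\tau-8R,T_r).$$
We take $\zeta=\eta$ except in part (c). The gates appended for parts (b) and (c) do not affect the values defined so far.

While $\tau=\Lambda$, all latches have gap at most $-\eta$. So each subproblem before that of the clock closes only its own latch. When the clock is chosen, put $y_i=1$ if $\ell_i$ is open and $y_i=0$ otherwise. Every vector in $\{0,1\}^r$ can be obtained in this way.

The gap of $\ell_i$ is $R-\tau$. In the subproblem of the clock, therefore, no $\ell_i$ closes while $\tau\ge3R$, and all are closed at the end. While $\tau\ge3R$, relation (1) gives $T_r=\sum_{i\le r}h_iy_i$. The integers in $[T_r,T_r+h_r-1]$ are those whose digits begin with $y_1,\dots,y_r$. If $o$ is still open, Lemmas 9 and 7(b) show that it closes in this subproblem exactly when some solution begins with these digits. In that case it closes at some $\tau\ge8R$.

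We draw two conclusions.

*Yes case.* Take a vector with which no solution begins. Choose the $\ell_i$ with $y_i=0$, then the clock, then $o$. In this *good run*, $o$ stays open until its own subproblem.

*No case.* In every run, $o$ closes before the clock. By Lemma 9(d), $u=-R$ in every state with $\tau\le6R$.

(a) Let $Z$ consist of all latches except $o$. By Lemmas 9(a) and 7(d) the basis $B(Z)$ is defined. The good run visits it, and in the no case no run does. Membership in $\Sigma_2^p$ is part of Theorem 2.

(b) Append $M$ latches, each with arguments $F=\tau-1$ and $G=\min(u,0)$. Their gap is at most $-1$ when $\tau\ge2$.

In the good run $u\ge0$ during the subproblem of the clock. In its last state the new latches have gap $1-\tau\ge\eta$, so they are closed. This run has at most $r+2$ subproblems.

In the no case the gap is at most $-1$ for $\tau<2$ as well, because then $u=-R\le-2$. Each new latch therefore needs its own subproblem, and every run has at least $M$ of them. A polynomially large $M$ gives $m\le3M$ and $M>(r+2)m^{1-\varepsilon}$.

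(c) Append instead the gate $X=\min(\tau,R)$, and let $n_0$ be the number of variables contributed by the gates so far. Then append the $2M+2$ gates of Lemma 8 for $X$, $X'=u+R+1$ and $\theta_j=2^{-j-1}$, $j=1,\dots,M$. Take $\zeta=\min(\eta,2^{-M-4})$.

In the good run $u\ge0$ before the subproblem of $o$. During that subproblem $\tau=0$ and $u\ge-R$. Hence $X-X'\le-1$ throughout. Since $\sum\theta_j<1/2$, each of the last $2M+2$ gates has a gap of constant sign and of absolute value at least $1/2$. By Lemma 7(c) their basic arcs never change. No basis is repeated, by Lemma 1(a), so the run has at most $2^{n_0}$ iterations.

In the no case every run takes $\tau$ through $[1/2,3/2]$ with $X-X'=\tau-1$. There the difference $\alpha_M-\beta_M$ has $2^M$ zeros, and it equals $2^{-M-1}$ midway between consecutive zeros. On the states of one basis it is within $2^{-M-3}$ of an affine function. These states therefore include at most one zero, and the run has at least $2^M$ iterations. For $M>4n_0$, large enough that $m\le3M$, we have $2^{M-n_0}>2^{m/4}$. ∎

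It remains to prove the lemmas.

**PROOF OF LEMMA 7.** The nodes are $0,\dots,N$, and node 0 has no equation. Put $\kappa_v=10^{N-v}$, and let gate $v$ have the arguments $\pi_p+\alpha$ and $\pi_{p'}+\beta$.

- For a maximum or a latch, $v$ has supply $\kappa_v$, a first arc $(v,p)$ of cost $-\alpha$ and a second arc $(v,p')$ of cost $-\beta$.
- For a minimum, $v$ has demand $\kappa_v$, a first arc $(p,v)$ of cost $\alpha$ and a second arc $(p',v)$ of cost $\beta$.
- The first arc of a latch has capacity $\kappa_v/2$, with slack $s_v$. The slacks are numbered in the order of the gates.

*Perturbation.* Add $\delta^i$ to the $i$-th right hand side and $\delta^j$ to the $j$-th cost. In every basis the following quantities become non zero polynomials in $\delta$, with coefficients of polynomial length: the basic variables, the non basic $\bar c_j$, and the expressions $a_{kj}\bar c_{j'}-a_{kj'}\bar c_j$ for distinct non basic $j,j'$ with $a_{kj}\ne0$. A sufficiently small $\delta<1/100$ of polynomial length therefore gives (N1) and (N2).

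The cost of $s_v$ can be moved to the first arc of $v$ without changing any reduced cost. The arc costs are then those of a circuit with slightly different shifts, which we call the perturbed circuit. Every gate is 1-Lipschitz in the maximum norm. So $\delta$ can be chosen such that, in every state, the values and the gaps of the two circuits differ by less than $\zeta$. In the rest of this proof $F_v$ and $G_v$ are formed with the perturbed shifts.

*Flows.* Let $\varphi_v$ be the total flow on the two arcs of gate $v$. All other arcs at node $v$ belong to later gates. If the arcs of the later gates have non negative flows, then $|\varphi_v-\kappa_v|\le\delta+\sum_{v'>v}\varphi_{v'}$. Downward induction gives
$$0.8\,\kappa_v<\varphi_v<1.2\,\kappa_v . \tag{2}$$

*Reduced costs.* A dual solution consists of node potentials $\pi_v$, with $\pi_0=0$, and multipliers $\sigma_v$ of the capacity equations. Put $\sigma_v=0$ if $v$ is not a latch. The reduced costs of the two arcs of a minimum are $F_v-\pi_v$ and $G_v-\pi_v$. For the other gates they are
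$$\pi_v-F_v+\sigma_v\qquad\text{and}\qquad\pi_v-G_v .$$
The reduced cost of $s_v$ is its cost plus $\sigma_v$.

*Part (d) and the initial basis.* Evaluate the perturbed circuit in the rest state of $Z$, and select the following columns.

- For a maximum or a minimum, take an arc whose argument gives its value.
- For an open latch, take the first arc and $s_v$.
- For a closed latch, take the second arc. Add the first arc if $F_v>G_v$, and add $s_v$ otherwise.

The equations determine these variables gate by gate from $N$ down to 1, so they form a basis. Take the gate values as potentials. Put $\sigma_v=F_v-G_v$ where both arcs were selected, and $\sigma_v=0$ elsewhere. Since open latches have $F_v>G_v$, all reduced costs are non negative and those of the selected columns vanish. So the basis is dual feasible.

By downward induction and (2), all arc flows are non negative, and $s_v<0$ exactly for $v\notin Z$. Any dual feasible basis with the same negative variables minimizes $c^Tx$ over the same set $P(S)$. By (N2) and (N1) it is the same basis.

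We start from $B(\emptyset)$. There $-0.7\kappa_v<s_v<-0.29\kappa_v$, so $s_1$ is the most negative variable when gate 1 is a latch. Taking all latches for $Z$ shows that the problem is feasible.

*Parts (a)–(c).* By Lemma 1, the arc flows stay non negative in every run, so (2) holds throughout. In the subproblem of $s_d$, assign to each basis $B$ the values of $\lambda$ from the preceding value of $f$ to $f(B)$, beginning at 0. These values lie in $I(B)$.

Consider the dual solution of $B$ for the objective $c^Tx-\lambda s_d$. All its reduced costs are non negative, and they vanish on arcs with positive flow. There are three cases.

Case 1. Gate $v$ is a maximum or a minimum. By (2) one of its arcs has positive flow. Hence $\pi_v$ is the maximum or the minimum of $F_v$ and $G_v$, respectively.

Case 2. Gate $v$ is a closed latch. Its first arc respects the capacity, so by (2) the second arc has positive flow. Hence $\pi_v=G_v$.

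Case 3. Gate $v$ is an open latch. Then $s_v$ is negative and basic, so $\sigma_v=0$ for $v\ne d$ and $\sigma_d=\lambda$. The first arc has positive flow. Hence $\pi_v=F_v-\sigma_v\ge G_v$.

The potentials are therefore the values of the perturbed circuit in the state $(Z,d,\lambda)$. They are affine in $\lambda$ for fixed $B$. In Case 1 the arc of an argument different from $\pi_v$ has positive reduced cost, so it is not basic and the other arc is. This proves (c). Case 3 gives the first assertion of (b).

Finally, suppose that the pivot from $B$ to $B'$ closes $v$. The second arc of $v$ has positive flow in $B'$, so it is basic in $B$ or is the entering column. In both cases its reduced cost in $B$ vanishes at $\lambda=f(B)$. Thus $F_v-\sigma_v=G_v$ in that state. For $v\ne d$ this completes (b), and for $v=d$ it completes (a). ∎

**PROOF OF LEMMA 8.** Step $j$ increases the sum by $\theta_j$, and
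$$\alpha_j-\beta_j=|\alpha_{j-1}-\beta_{j-1}-\theta_j|.$$
Let $D_j=\{\pm\theta_j\pm\dots\pm\theta_q\}$ and $D_{q+1}=\{0\}$. These sets are symmetric, and the positive half of $D_j$ is $\theta_j+D_{j+1}$. Hence
$$\operatorname{dist}(\xi,D_j)=\operatorname{dist}(|\xi-\theta_j|,D_{j+1})\qquad\text{for }\xi\ge0.$$
Apply this for $j=1,\dots,q$, starting from $\xi=|X-X'|$. ∎

**PROOF OF LEMMA 9.** Put $\rho=1/\big(4(1+|g|+\sum_j|w_j|)\big)$ and $\eta=\rho/2$. With $y$ ranging over $\{0,1\}^q$, let
$$V=\{h^Ty\}=\{0,\dots,R-1\},\qquad V'=\{h^Ty+\rho(w^Ty-g)\}.$$
Apply Lemma 8 twice with $X=\mu$. The first time take $\theta_j=h_j$ and $X'=\Theta$. The second time take $\theta_j=h_j+\rho w_j$ and $X'=\Theta-2\rho g$, with the new sum $\Theta$. The hypothesis holds because $h_j-\sum_{i>j}h_i=1$ and $\rho\sum|w_j|\le1/4$.

Write $\xi=\mu/2$. After subtracting the constant $(X'+\Theta)/2$, the outputs are $\xi\pm\operatorname{dist}(\xi,V)$ and $\xi\pm\operatorname{dist}(\xi,V')$ respectively. One maximum and one minimum give
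$$U=\xi+E,\qquad L=\xi-E,\qquad\text{where } E=\max\big(\operatorname{dist}(\xi,V),\operatorname{dist}(\xi,V')\big).$$
Define
$$\Phi=\max(U,T),\qquad \Gamma_i=\max\big(\min(L,\,T+h_i-1)+\eta,\ -R\big).$$

For $\mu\le0$ we have $E\ge|\xi|$, and so $L\le\mu$. Part (d) follows. In the situation of (c) we have $E=0$, $\Phi=t$ and $\Gamma_i=t+\eta$.

For (a) and (b), suppose that $\Gamma_i-\Phi>-\eta$. As $\Phi\ge0$, this means
$$\max(U,T)-\min(L,\,T+h_i-1)<2\eta. \tag{3}$$
In particular $E<\eta$. Hence $-1<\xi<R$, which proves (a).

Further, $\xi$ is within $E$ of some $t=h^Ty$ and of some $h^Ty'+\rho(w^Ty'-g)$. These two numbers differ by less than $\rho\le1/4$, and $|\rho(w^Ty'-g)|\le1/4$. It follows that $y=y'$, and then that $w^Ty=g$. So $t\in Y$ and $L\le t\le U$. By (3),
$$T-2\eta<t<T+h_i-1+2\eta.$$
If $T$ is an integer, then $t\in[T,T+h_i-1]$, which proves (b). ∎

Our networks have exponentially large supplies. For networks this cannot be avoided unless P = NP. With integer supplies and capacities, each iteration on a non degenerate problem raises the distinguished variable by at least one, so polynomially bounded data give paths of polynomial length.
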